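# A short proof of the max-min characterization of strategy-proof grading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jury facing many candidates rarely grades them all: its members abstain, vote blank, or are not allowed to vote on some of them. For a finite electorate and a totally ordered output scale containing the infimum and supremum of the input grades, Laraki and Varloot showed that every strategy-proof grading function with outcomes in that scale is a max-min formula in the submitted grades and some "phantom-mappings". Their proof calls on Moulin's theorem. We give a short proof from the definition alone. The phantom of a coalition is the supremum of the outcomes it obtains while all the other graders ask for less, and one comparison of two profiles shows that this choice works. There is no induction on the size of the electorate and no preliminary monotonicity, continuity or independence lemma.

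## 1 Introduction

How should a programme committee grade a submission when each referee reads different papers, and nobody should gain by exaggerating? Laraki and Varloot [2023] describe all the possible answers in their main theorem, the "SP general characterization" of their Section 3.1. Each coalition of graders is given a phantom grade and proposes the minimum of that phantom and its members' grades. The highest proposal wins.

Their proof first shows that a grader's votes on other candidates are irrelevant. It then applies Proposition 3 of Moulin [1980], which, as they point out, holds the difficulty. This note proves their theorem without either step.

**Main contributions and literature.** We know of two routes to Moulin's formula.

The first is Moulin's own induction. One solves the one-voter case, adds voters one at a time, and rearranges the nested maxima and minima. Yu [2026] follows this scheme to aggregate intervals. Its algebraic version combines the median decomposition of Marichal [2009] with the normal form of Goodstein [1967]; see Couceiro and Marichal [2009, Lemma 2 and Proposition 8] for a short account.

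The second route moves the votes to the ends of the scale. Jennings, Laraki, Puppe and Varloot [2023] prove that a strategy-proof rule is monotone and continuous, and extend it to the endpoints. They then distinguish cases according to whether the outcome is one of the votes. See also Weymark [2011] for the theorem on arbitrary subsets of the real line.

Both routes read the phantoms off extreme profiles. We define them differently, which has three benefits.

- The formula follows from one lemma, proved by applying the definition of strategy-proofness once to each grader. No one-voter case, rearrangement or monotonicity lemma is needed.
- The argument applies to whole ballots. That votes on other candidates are irrelevant becomes a consequence.
- No extreme input grade is used, and outcomes need not be possible inputs, so the rule never has to be extended. If the output scale is not complete, the same lemma shows that the required suprema exist.

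The closest idea comes from interpolation by Sugeno integrals. Rico, Grabisch, Labreuche and Chateauneuf [2005], as restated by Couceiro and Waldhauser [2011, Theorem 11], prove the following for a finite chain $L$. A function $f$ from a subset of $L^n$ to $L$ extends to a max-min formula iff, whenever $f(a)<f(b)$, some $i$ satisfies $a_i\le f(a)<f(b)\le b_i$. Our lemma says in effect that strategy-proofness implies this condition. The idea of taking the smallest coefficients compatible with the data also belongs to that literature. Changing ballots one at a time is a standard device, and describing rules through winning coalitions is familiar from Barberà, Gul and Stacchetti [1993]. Our contribution is the direct passage from strategy-proofness to the formula. None of the results cited here is used in the proof.

**Structure of the paper.** Section 2 fixes the notation. Section 3 proves the characterization. Section 4 obtains the median formula from the same construction, and Section 5 concludes.

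## 2 Notations

The model is that of Laraki and Varloot [2023, Section 2].

- $\mathcal N$ is a finite set of voters and $\mathcal M$ is a set of candidates.
- $\mathcal B$ is a totally ordered set of output grades, and $\mathcal A\subseteq\mathcal B$ is the nonempty set of input grades. The bounds $\inf\mathcal A$ and $\sup\mathcal A$ belong to $\mathcal B$, but not necessarily to $\mathcal A$.
- The **vote** $v_i(J)$ of voter $i$ on candidate $J$ is a grade in $\mathcal A$, a blank vote $\otimes$, an abstention $\circ$, or the symbol $\emptyset$ when $i$ has no right to vote on $J$. Her votes form her **ballot** $v_i$, and the ballots form a **profile** $\mathbf v$.
- $\mathcal D_J$ is the set of voters with the right to vote on $J$, and $\mathcal D''_J(\mathbf v)=\{i: v_i(J)\in\mathcal A\}$ is the set of **graders** of $J$. If rights vary with the profile, read $\mathcal N$ for $\mathcal D_J$ below.
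- $\mathbf v_{-T}$ is obtained from $\mathbf v$ by turning into $\otimes$ every vote that a member of $T$ has the right to cast.
- A **grading function** $\varphi$ gives an outcome $\varphi(\mathbf v)(J)\in\mathcal B$ for each profile and candidate. Section 5 discusses the outcome "no grade".

## 3 Strategy-proofness in grading: SP

### 3.1 Comparing two profiles

The incentive condition is a form of the uncompromisingness of Border and Jordan [1983].

**Definition (SP).** A grading function $\varphi$ is *strategy-proof* if the following holds for every voter $i$ and candidate $J$. Whenever $\mathbf v'$ differs from $\mathbf v$ only in the ballot of $i$, who has the same rights and grades $J$ in both,

$$\varphi(\mathbf v)(J)>v_i(J)\ \Rightarrow\ \varphi(\mathbf v')(J)\ge\varphi(\mathbf v)(J),$$

$$\varphi(\mathbf v)(J)<v_i(J)\ \Rightarrow\ \varphi(\mathbf v')(J)\le\varphi(\mathbf v)(J).$$

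Fix a candidate $J$, a set of voters $T$ and a profile $\mathbf u$. Their **cell** is

$$X=\{\mathbf v:\ \mathcal D''_J(\mathbf v)=T,\ \mathbf v_{-T}=\mathbf u\}.$$

In a nonempty cell the ballots outside $T$ are fixed, and each member of $T$ independently chooses any ballot that respects her rights and grades $J$. For $\mathbf v\in X$, write $f(\mathbf v)=\varphi(\mathbf v)(J)$.

Say that $S\subseteq T$ **supports** $\mathbf w\in X$ if $w_i(J)<f(\mathbf w)$ for all $i\in T\setminus S$. Put

$$W_S=\{f(\mathbf w):\ \mathbf w\in X,\ S\text{ supports }\mathbf w\}.$$

These are the outcomes that $S$ obtains while every other grader asks for less.

**Lemma 1.** *Let $\varphi$ be SP, $\mathbf v\in X$ and $S\subseteq T$. If $v_i(J)>f(\mathbf v)$ for all $i\in S$, then $f(\mathbf v)$ is an upper bound of $W_S$.*

*Proof.* Suppose that $S$ supports $\mathbf w$. Let $\mathbf z\in X$ take the ballots of $S$ from $\mathbf w$ and all the others from $\mathbf v$.

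Go from $\mathbf v$ to $\mathbf z$ by changing the ballots of $S$ one at a time. As long as the outcome is at most $f(\mathbf v)$, it is strictly below the grade of the next voter to move, so by SP her move does not raise it. Hence $f(\mathbf z)\le f(\mathbf v)$.

Go from $\mathbf w$ to $\mathbf z$ by changing the ballots of $T\setminus S$ one at a time. As long as the outcome is at least $f(\mathbf w)$, it is strictly above the grade of the next voter to move, so her move does not lower it. Hence $f(\mathbf w)\le f(\mathbf z)\le f(\mathbf v)$. ∎

### 3.2 The max-min characterization

**Theorem 2 (SP general characterization; Laraki and Varloot).** *In the model of Section 2, a grading function $\varphi$ is SP iff for every candidate $J$ there are maps $\omega^T_{J,S}$ from profiles to $\mathcal B$, indexed by $S\subseteq T\subseteq\mathcal D_J$, such that $\omega^T_{J,S}\le\omega^T_{J,S'}$ whenever $S\subseteq S'\subseteq T$ and, for every $\mathbf v$,*

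$$\varphi(\mathbf v)(J)=\max_{S\subseteq T}\ \min\Big(\{v_i(J):i\in S\}\cup\{\omega^T_{J,S}(\mathbf v_{-T})\}\Big),\qquad\text{where }T=\mathcal D''_J(\mathbf v).\tag{1}$$

*Proof.* $\Rightarrow$: Fix $J$, $T$ and $\mathbf u$. We must choose values $\omega_S=\omega^T_{J,S}(\mathbf u)$, weakly increasing in $S$, such that (1) holds on the cell $X$. If $X$ is empty, take them all equal to $\inf\mathcal A$. Assume that it is not.

**The formula.** Suppose first that every $W_S$ has a least upper bound in $\mathcal B$, the supremum of the empty set being the least element. This is automatic when $\mathcal B$ is complete, for example finite, a compact interval or $[-\infty,+\infty]$. Set

$$\omega_S=\sup W_S.$$

Since $W_S$ grows with $S$, so does $\omega_S$. Let $\mathbf v\in X$.

- (a) For every $S$, either some $i\in S$ has $v_i(J)\le f(\mathbf v)$, or $\omega_S\le f(\mathbf v)$ by Lemma 1. So every term of the maximum in (1) is at most $f(\mathbf v)$.
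- (b) The coalition $S=\{i\in T: v_i(J)\ge f(\mathbf v)\}$ supports $\mathbf v$, so $\omega_S\ge f(\mathbf v)$. Its term is therefore at least $f(\mathbf v)$.

This proves (1).

**Scales that are not complete.** Let $\mathcal B_0$ be the interval $[\inf\mathcal A,\sup\mathcal A]$ of $\mathcal B$.

If some outcome in $X$ exceeds $\sup\mathcal A$, then by SP changing one ballot cannot lower it, and neither can changing that ballot back. So the outcome is unchanged, and by repeating such changes we see that $f$ is constant on $X$. The same holds, symmetrically, if some outcome is below $\inf\mathcal A$. In both cases, take every $\omega_S$ equal to the constant.

Otherwise $f$ takes its values in $\mathcal B_0$. The argument above then applies with $\mathcal B_0$ in place of $\mathcal B$, because each $W_S$ has a supremum there:

- If $W_S$ is empty, the supremum is $\inf\mathcal A$.
- If no element of $\mathcal A$ is an upper bound of $W_S$, then every upper bound exceeds all of $\mathcal A$, so the supremum is $\sup\mathcal A$.
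- In the remaining case, take a profile $\mathbf w$ supported by $S$ and an upper bound $\alpha\in\mathcal A$ of $W_S$. Obtain $\mathbf v$ from $\mathbf w$ by letting every member of $S$ give $J$ the grade $\alpha$. Then $f(\mathbf v)$ is an upper bound of $W_S$: this is clear if $f(\mathbf v)\ge\alpha$, and is Lemma 1 otherwise. In particular $f(\mathbf v)\ge f(\mathbf w)>w_i(J)=v_i(J)$ for all $i\in T\setminus S$. So $S$ supports $\mathbf v$, and $f(\mathbf v)=\max W_S$.

$\Leftarrow$: A change of ballot by $i$ as in the definition of SP alters neither $T$ nor $\mathbf v_{-T}$. So $v_i(J)$ is the only entry of (1) that can move. If the outcome is above $v_i(J)$, a maximizing coalition does not contain $i$. Its term is unchanged, so the outcome cannot fall. If the outcome is below $v_i(J)$, every term attains its minimum at an entry other than $v_i(J)$. No term can rise, so neither can the outcome. ∎

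For example, let three voters grade in $\mathcal A=\mathcal B=\{1,\dots,5\}$, and let the outcome be the median. A coalition with at most one member supports no profile, so its phantom is $1$. A larger coalition supports the profile where its members give $5$ and any other voter gives $1$, so its phantom is $5$.

The preliminary lemmas of the earlier proofs can now be read from (1). The outcome for $J$ is weakly increasing in each grade given to $J$, and does not depend on how the graders of $J$ vote on other candidates. With one candidate graded by every voter, (1) is Moulin's max-min formula.

## 4 An additional property: anonymity among graders

Call $\varphi$ *anonymous among graders* if exchanging the grades that two graders give to a candidate never changes that candidate's outcome. Our phantoms inherit this symmetry from their definition, which gives Moulin's median formula in each cell.

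**Corollary 3.** *In the model of Section 2, $\varphi$ is SP and anonymous among graders iff for all $J$ and $T\subseteq\mathcal D_J$ there are maps $\omega^T_{J,0}\le\dots\le\omega^T_{J,\#T}$ from profiles to $\mathcal B$ such that, for every $\mathbf v$ and with $T=\mathcal D''_J(\mathbf v)$,*

$$\varphi(\mathbf v)(J)=\operatorname{med}\Big((v_i(J))_{i\in T},\ \omega^T_{J,0}(\mathbf v_{-T}),\dots,\omega^T_{J,\#T}(\mathbf v_{-T})\Big).$$

*Proof.* $\Rightarrow$: Exchanging two grades for $J$ is a bijection of the cell that preserves $f$. So $W_S$ depends only on $\#S$, and so does the phantom constructed in Theorem 2. Denote it by $\omega_{\#S}$.

Let $d=\#T$ and $c=f(\mathbf v)$. Suppose that exactly $\ell$ grades exceed $c$ and exactly $k$ grades are at least $c$. By (a) and (b), $\omega_\ell\le c\le\omega_k$; this also holds when all the phantoms were set equal to a constant outcome. Among the $2d+1$ entries, at least $(d-\ell)+(\ell+1)=d+1$ are therefore at most $c$. Likewise, at least $k+(d-k+1)=d+1$ are at least $c$. So $c$ is the median.

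$\Leftarrow$: The median is symmetric in its entries. Changing an entry strictly below it cannot lower it, and changing an entry strictly above it cannot raise it. ∎

## 5 Extensions and conclusion

Laraki and Varloot also use $\emptyset$ as an outcome meaning "no grade". The right side of (1) always lies in $\mathcal B$, so their theorem, like Theorem 2, can only concern outcomes that are grades. Since we treat cells separately, an SP function satisfies (1) on every cell whose outcomes are all grades, whatever it does elsewhere.

When $\mathcal B$ is complete, more is true. Read SP so that an inequality can hold only between two grades. Then the two walks in Lemma 1, started at profiles whose outcomes are grades, never meet the outcome $\emptyset$. Defining $W_S$ from such profiles only, (a) and (b) give (1) at every profile where $J$ receives a grade.

**To conclude.** The max-min formula rests on one observation. If the members of $S$ all ask for more than the outcome at one profile, and the other graders all ask for less than the outcome at a second, then the first outcome is at least the second. The phantom of $S$ is a value separating these two kinds of outcomes.
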